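# ALLOCATION TO PARALLEL NETWORKS WITH RESEQUENCING THROUGH TOTAL POSITIVITY

Claude

*Autonomous unpublished manuscript*

Consider a stream of customers that is split among $m$ identical, initially empty lines and put back into its original order at the exit. The dispatcher cannot observe the lines. A line may be a single server, a series of servers with blocking, or a fork-join network. We show that if the service times are independent and have log-concave distribution functions, then for every arrival process independent of them, round robin allocation maximizes the joint distribution function of all the departure times. In particular it minimizes the delay of every customer in the usual stochastic order. For single server lines, log-concavity is also necessary for the joint statement. Without it, round robin can fail to minimize even the stationary mean delay under Poisson arrivals. We also show that the delay under Bernoulli allocation is Schur convex in the usual stochastic order, both under the assumptions above and for stationary M/G/1 queues with arbitrary service times. The main tool is the total positivity, in the release dates and due dates, of the probability that a precedence network finishes on time.

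AMS *subject classification.* 60E15, 60K25, 90B22.

*Key words and phrases.* Stochastic allocation, resequencing, round robin, total positivity, stochastic Schur convexity, log-concave distribution function.

## 1. Introduction

Consider $m$ identical and initially empty facilities, called lines, that share one stream of customers. Customer $n$ arrives at time $A_n$, where $A_1\le A_2\le\cdots$, and is sent to line $U_n$. It departs at the first time $D_n$ at which customers $1,\dots,n$ have all been completed. Its delay is $T_n=D_n-A_n$. The allocation $U=(U_n)$ is *open loop* if the pair $(A,U)$ is independent of the service times. Thus $U$ may be randomized and may use all the arrival times. We study the problem

$$\min\{Eg(T_n(U)) : U \text{ open loop}\},\tag{1.1}$$

where $g$ is any increasing function. The natural candidate is the *round robin* allocation $U^*=(1,2,\dots,m,1,2,\dots)$.

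A line performs tasks $s=1,\dots,K$ for each of its customers. If its $k$-th customer arrives at time $x_k$, then task $s$ of that customer ends at time

$$C_{k,s}=\max\{x_k,\ C_{k-l,s'} : (s',l)\in\mathcal P_s,\ l<k\}+B_{k,s},\tag{1.2}$$

and the customer is completed at $C_k=\max_s C_{k,s}$. Here $\mathcal P_s$ is a fixed set of pairs $(s',l)$ with either $l\ge1$, or $l=0$ and $s'<s$. The service times $B_{k,s}\ge0$ are independent over tasks, customers and lines, and $B_{k,s}$ has distribution function $F_s$.

For example, $K=1$ and $\mathcal P_1=\{(1,1)\}$ give a single first come first served server. Taking also $\mathcal P_s=\{(s-1,0),(s,1)\}$ for $2\le s\le K$ gives $K$ servers in series. Adding $(s+1,b)$ to $\mathcal P_s$ gives blocking, and adding $(K,w)$ to $\mathcal P_1$ gives window flow control. Forks, joins and a final propagation delay are also of the form (1.2).

Without resequencing, the optimality of round robin for single servers has been studied at length (e.g. see Ephremides, Varaiya and Walrand (1980), Liu and Towsley (1994) and Liu and Righter (1998)). The results for general service times concern sums of convex costs over the queues. Resequencing replaces the sum by a maximum. For that problem Tsoukatos and Makowski (2006) proved that round robin is optimal for single servers in two limits: in heavy traffic in the increasing convex order, and in light traffic with Poisson arrivals in the usual stochastic order. Within the smaller class of Bernoulli allocations to M/G/1 queues, Jean-Marie and Gün (1993) showed that equal probabilities are best, and Liyanage and Shanthikumar (1993) showed that the delay is stochastically Schur convex. Both results are in the increasing convex order.

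Our purpose is to solve (1.1) exactly, at every load. We prove that round robin is optimal for every line (1.2) whose distribution functions $F_s$ are log-concave, and that it even maximizes the probability of meeting any sequence of due dates. For single servers the latter property characterizes log-concavity (Section 2). We then obtain Schur convexity for Bernoulli allocations in the usual stochastic order (Section 3). Section 4 shows that round robin is not optimal for general service times, bounds its loss for single servers, and gives applications to communication and manufacturing.

## 2. Total Positivity and Round Robin Allocation

In this section we define a property of set functions that makes round robin optimal, and then find conditions under which a line has it. We write $\vee$ and $\wedge$ for the coordinatewise maximum and minimum, $[n]=\{1,\dots,n\}$ and $\bar{\mathbb R}=[-\infty,\infty]$. For real $b$ we put $\pm\infty+b=\pm\infty$. Monotonicity is always meant in the weak sense.

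DEFINITION 2.1 A nonnegative function $h$ on a sublattice of $\bar{\mathbb R}^d$ is *multivariate totally positive of order two* (MTP$_2$) if
$$h(\mathbf x)h(\mathbf y)\le h(\mathbf x\vee\mathbf y)h(\mathbf x\wedge\mathbf y)$$
for all $\mathbf x,\mathbf y$ (see Karlin and Rinott (1980)).

Let $\mathcal L$ be the set of *paths* $N=(N_0,\dots,N_n)\in\mathbb Z^{n+1}$ with all increments in $\{0,1\}$. The starting value $N_0$ is arbitrary. The set $\mathcal L$ is closed under $\vee$, under $\wedge$, and under adding an integer to all coordinates. Put $S(N)=\{j\in[n]:N_j>N_{j-1}\}$.

DEFINITION 2.2 A nonnegative function $\phi$ on the subsets of $[n]$ is *path*-MTP$_2$ if $N\mapsto\phi(S(N))$ is MTP$_2$ on $\mathcal L$.

This is a multiplicative form of the multimodularity of Hajek (1985) (also see Altman, Gaujal and Hordijk (2003)). The next lemma passes from a lattice inequality to a sorting inequality. Arguments of this kind are familiar from that theory, and from the work of Lam, Postnikov and Pylyavskyy (2007) on Schur functions.

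LEMMA 2.3 *Let $\phi$ be path-MTP$_2$ and let $S_i^*=\{j\in[n]:j\equiv i \pmod m\}$. Then for every partition of $[n]$ into possibly empty sets $S_1,\dots,S_m$,*
$$\prod_{i=1}^m\phi(S_i)\le\prod_{i=1}^m\phi(S_i^*).$$

PROOF Consider the tuples $(N^1,\dots,N^m)\in\mathcal L^m$ with $\sum_iN^i_j=j$ for $j=0,\dots,n$. The sets $S(N^i)$ of such a tuple partition $[n]$, and every partition arises in this way. Among the tuples that maximize $\prod_i\phi(S(N^i))$, choose one that minimizes $\sum_{i,j}(N^i_j)^2$.

Suppose $N^i_j\ge N^l_j+2$ for some $i,l,j$. Replace $(N^i,N^l)$ by
$$\big(N^i\wedge(N^l+1),\ (N^i\vee(N^l+1))-1\big).$$
The sum of the two paths is unchanged. The product does not decrease, because $\phi$ is path-MTP$_2$ and $S(N)$ is unaffected by translation. Coordinates with $N^i_j\le N^l_j+1$ are unchanged. At the other coordinates the pair becomes $(N^l_j+1,N^i_j-1)$, which has a strictly smaller sum of squares. This contradicts the choice of the tuple. Hence any two of the paths differ by at most one everywhere.

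Next sort the paths by applying $(N^i,N^{i+1})\mapsto(N^i\vee N^{i+1},N^i\wedge N^{i+1})$ in the order of a bubble sort. The product again does not decrease, and we reach $N^1\ge\cdots\ge N^m\ge N^1-1$. Since $\sum_iN^i_j=j$, this forces $N^i_j=\lfloor(j+m-i)/m\rfloor$. Thus $S(N^i)=S_i^*$. ∎

We now look for lines whose probability of finishing a set of customers on time is path-MTP$_2$. The condition will be the following.

DEFINITION 2.4 A distribution function $F$ is *log-concave* if $\log F:\mathbb R\to[-\infty,0]$ is concave.

This is much weaker than log-concavity of a density. It holds for constants and for all uniform, gamma, Weibull, lognormal and Pareto distributions (e.g. see Bagnoli and Bergstrom (2005)). It also holds for every distribution with a decreasing density on $[0,\infty)$, such as a mixture of exponentials.

LEMMA 2.5 *Let $B\ge0$ have a log-concave distribution function $F$. Let $h_1,\dots,h_4:\bar{\mathbb R}\to[0,1]$ be decreasing and satisfy*
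$$h_1(x)h_2(y)\le h_3(x\vee y)h_4(x\wedge y),\qquad x,y\in\bar{\mathbb R}.\tag{2.1}$$
*Then the functions $x\mapsto Eh_i(x+B)$ also satisfy* (2.1).

PROOF The hypothesis is symmetric in $h_1$ and $h_2$, so we may take $x\le y$. There is an $\bar{\mathbb R}$-valued random variable $Z$, independent of $B$, such that
$$y+B=_{st}(x+B)\vee Z.\tag{2.2}$$
If $x=y$, take $Z=-\infty$. If $x=-\infty$ or $y=\infty$, give $Z$ the law of $y+B$. In the remaining case, give $Z$ the distribution function $F(z-y)/F(z-x)$, with $0/0=0$. This ratio is right continuous, has limits $0$ and $1$, and is increasing because $F$ is log-concave.

Fix $z$ and put $k_1=h_1$, $k_2=h_2(\cdot\vee z)$, $k_3=h_3(\cdot\vee z)$ and $k_4=h_4$. Since $h_4$ is decreasing,
$$k_1(u)k_2(v)\le h_3(u\vee v\vee z)\,h_4(u\wedge(v\vee z))\le k_3(u\vee v)\,k_4(u\wedge v).\tag{2.3}$$
For $u\le v$ let
$$\alpha=k_1(u)k_2(v),\quad\beta=k_1(v)k_2(u),\quad\gamma=k_3(v)k_4(u),\quad\delta=k_3(u)k_4(v).$$
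By (2.3), $\alpha\le\gamma$ and $\beta\le\gamma$. Applying (2.3) at $(u,u)$ and at $(v,v)$ gives $\alpha\beta\le\gamma\delta$. Hence
$$\gamma(\alpha+\beta)\le\gamma^2+\alpha\beta\le\gamma(\gamma+\delta).$$
It follows that $\alpha+\beta\le\gamma+\delta$, which is also true when $\gamma=0$.

This last inequality is symmetric in $u$ and $v$, so it holds for all $u,v$. Substitute two independent copies of $x+B$ and take expectations. We get
$$Eh_1(x+B)\,Eh_2((x+B)\vee z)\le Eh_3((x+B)\vee z)\,Eh_4(x+B).$$
Integrating over the law of $Z$ and using (2.2) completes the proof. ∎

Equation (2.2) is a standard way of expressing the reversed hazard rate order (see Shaked and Shanthikumar (2007, Section 1.B) for that order). The symmetrization is the one dimensional step in the four functions theorem of Ahlswede and Daykin (1978). Together they give the following result for an arbitrary precedence network.

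THEOREM 2.6 *Let $X_v=x_v$ for $v=1,\dots,d$, and let*
$$X_v=\max_{u\in I_v}X_u+B_v,\qquad v=d+1,\dots,M,$$
*where $\emptyset\ne I_v\subset[v-1]$ and the $B_v\ge0$ are independent with log-concave distribution functions. Then $P\{X_v\le t_v,\ v\in[M]\}$ is MTP$_2$ in $(\mathbf x,\mathbf t)\in\bar{\mathbb R}^{d}\times\bar{\mathbb R}^{M}$.*

PROOF Write $\sigma_v(\mathbf x)=\max_{u\in I_v}x_u$. Define $H_M(x_1,\dots,x_M;\mathbf t)=\prod_vI\{x_v\le t_v\}$ and, for $v=M,\dots,d+1$,
$$H_{v-1}(\mathbf x;\mathbf t)=EH_v(\mathbf x,\sigma_v(\mathbf x)+B_v;\mathbf t),\qquad\mathbf x\in\bar{\mathbb R}^{v-1}.$$
By independence, $H_d$ is the required probability. We show by backward induction that $H_v$ is MTP$_2$ in all its arguments and decreasing in $x_1,\dots,x_v$. This holds for $H_M$, which is the indicator of the sublattice $\{\mathbf x\le\mathbf t\}$.

Suppose it holds for $H_v$, and put $\hat H(\mathbf x,y;\mathbf t)=EH_v(\mathbf x,y+B_v;\mathbf t)$. Then $\hat H$ is decreasing in $(\mathbf x,y)$. It is MTP$_2$ by Lemma 2.5, applied to the four functions
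$$H_v(\mathbf x,\cdot\,;\mathbf t),\quad H_v(\mathbf x',\cdot\,;\mathbf t'),\quad H_v(\mathbf x\vee\mathbf x',\cdot\,;\mathbf t\vee\mathbf t'),\quad H_v(\mathbf x\wedge\mathbf x',\cdot\,;\mathbf t\wedge\mathbf t').$$
Now $H_{v-1}(\mathbf x;\mathbf t)=\hat H(\mathbf x,\sigma_v(\mathbf x);\mathbf t)$, which is decreasing in $\mathbf x$. Moreover
$$\sigma_v(\mathbf x)\vee\sigma_v(\mathbf x')=\sigma_v(\mathbf x\vee\mathbf x'),\qquad\sigma_v(\mathbf x)\wedge\sigma_v(\mathbf x')\ge\sigma_v(\mathbf x\wedge\mathbf x').$$
Since $\hat H$ is decreasing in $y$, the MTP$_2$ inequality for $\hat H$ implies the one for $H_{v-1}$. ∎

Fix arrival times $a_1\le\cdots\le a_n$ and due dates $t_1\le\cdots\le t_n\le\infty$. For $S\subset[n]$, let $\Phi(S)$ be the probability that a line which receives exactly the customers in $S$ completes each $j\in S$ by time $t_j$.

THEOREM 2.7 *If $F_1,\dots,F_K$ are log-concave, then $\Phi$ is path-MTP$_2$.*

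PROOF Let $N,N'\in\mathcal L$. After a common translation we may assume that both take values in $\{0,\dots,M\}$ for some $M$. For a line with $M$ customers and inputs $\mathbf x\in\bar{\mathbb R}^M$ in (1.2), put
$$H(\mathbf x;\mathbf y)=P\{C_{k,s}\le y_k\text{ for all }k\in[M],\ s\in[K]\}.$$
With the tasks in lexicographic order, (1.2) is a network of the kind in Theorem 2.6. Giving all tasks of a customer the same due date restricts that theorem to a sublattice. So $H$ is MTP$_2$.

Put $a_0=t_0=-\infty$ and $a_{n+1}=t_{n+1}=\infty$. For $k\in[M]$ let
$$j_k(N)=\#\{j\in\{0,\dots,n\}:N_j<k\}.$$
Then $j_k(N)=0$ for $k\le N_0$ and $j_k(N)=n+1$ for $k>N_n$. The remaining $j_k(N)$ list $S(N)$ in increasing order. We claim that
$$\Phi(S(N))=H\big((a_{j_k(N)})_{k\in[M]};\ (t_{j_k(N)})_{k\in[M]}\big).\tag{2.4}$$
Indeed, the first $N_0$ customers finish all their tasks at $-\infty$, so they meet their due dates and delay nobody. The last $M-N_n$ customers have due date $\infty$ and do not affect earlier ones. The other customers are those of $S(N)$, with the indices of their service times shifted by $N_0$. The shift does not change the law of the service times. This proves (2.4).

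Finally, $j_k(N\vee N')=j_k(N)\wedge j_k(N')$ and $j_k(N\wedge N')=j_k(N)\vee j_k(N')$. Since both $a_j$ and $t_j$ increase with $j$, the map from $N$ to the argument of $H$ in (2.4) interchanges $\vee$ and $\wedge$. The MTP$_2$ inequality for $H$ gives the result. ∎

We can now solve the allocation problem. Recall that $V\le_{st}W$ means $P\{V\le x\}\ge P\{W\le x\}$ for all $x$.

THEOREM 2.8 *Suppose $F_1,\dots,F_K$ are log-concave. Then for every open loop allocation $U$ and all due dates $t_n\in(-\infty,\infty]$, which may be measurable functions of $A$,*
$$P\{D_n(U)\le t_n\text{ for all }n\mid A\}\le P\{D_n(U^*)\le t_n\text{ for all }n\mid A\}\quad a.s.\tag{2.5}$$
*In particular $T_n(U^*)\le_{st}T_n(U)$ for every $n$, so round robin solves* (1.1) *for every increasing $g$ for which the expectations exist.*

PROOF Condition on $(A,U)$. It suffices to treat the first $n$ customers and then let $n\to\infty$. Since $D_j$ is increasing in $j$, replacing $t_j$ by $\min\{t_j,\dots,t_n\}$ does not change the event. So assume $t_1\le\cdots\le t_n$.

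The event $\{D_j\le t_j,\ j\in[n]\}$ then says that each customer $j$ is completed on its own line by time $t_j$. The lines are conditionally independent, so its probability is $\prod_i\Phi(S_i)$ with $S_i=\{j\in[n]:U_j=i\}$. Now (2.5) follows from Theorem 2.7 and Lemma 2.3. For the last statement take $t_n=A_n+x$ and $t_j=\infty$ for $j\ne n$. ∎

Tsoukatos and Makowski (2006) obtained the optimality of round robin for single servers in the limits of heavy and light traffic. For log-concave distribution functions, Theorem 2.8 holds at every load and for every line (1.2). It needs neither stationarity nor stability. When long run distributions of the delay exist, they inherit the ordering by averaging over $n$.

REMARK 2.9 The order in (2.5) cannot be improved to the multivariate usual stochastic order. Take two exponential servers and three customers arriving at time $0$. Under the allocations $(1,2,1)$ and $(1,2,2)$ the vectors $(D_1,D_2,D_3)$ have the same marginals, so they could be stochastically ordered only if they had the same law. But as $\tau\downarrow0$, $P\{D_3\le t\mid D_1\le\tau\}$ tends to $F(t)^2$ under the first allocation and to $(F*F)(t)$ under the second.

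The next theorem shows that the assumption on the service times cannot be weakened either.

THEOREM 2.10 *Let the lines be $m\ge2$ single servers with service time distribution function $F$. Then* (2.5) *holds for all deterministic arrival times, due dates and allocations if and only if $F$ is log-concave.*

PROOF Sufficiency is Theorem 2.8. For necessity, let $B$ have distribution function $F$, and let $\ell\ge0$ be the left endpoint of its support. If $B=0$ a.s. there is nothing to prove. Otherwise choose $s>0$ in the support. Let $0<\tau<s$, $\alpha=s-\tau/2$ and $\tau\vee\ell<t<t'$.

Let customer 1 arrive at time $-\alpha$ with due date $\tau$. Let customers $2,\dots,m+1$ arrive at time $0$, the last with due date $t'$ and the others with due date $t$. Put
$$H(t)=E\big[F(t-(B-\alpha)^+);\ B\le\alpha+\tau\big].$$
Round robin meets all due dates with probability $H(t')F(t)^{m-1}$. If the destinations of customers $2$ and $m+1$ are exchanged, the probability is $H(t)F(t')F(t)^{m-2}$. So (2.5) implies that $H/F$ is increasing on $(\tau\vee\ell,\infty)$.

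Let $c=P\{\alpha<B\le\alpha+\tau\}$, which is positive. Let $Y\in(0,\tau]$ have the conditional law of $B-\alpha$ on this event. Then $H(t)=F(\alpha)F(t)+c\,EF(t-Y)$. Therefore
$$r_\tau(t)=\frac{F(t)-EF(t-Y)}{F(t)\,EY}$$
is nonnegative and decreasing on $(\tau\vee\ell,\infty)$. For $\tau\vee\ell<u<v$,
$$\int_u^vr_\tau(t)F(t)\,dt=\frac1{EY}\,E\Big[\int_{v-Y}^vF(t)\,dt-\int_{u-Y}^uF(t)\,dt\Big].\tag{2.6}$$
The right side is at most $1$, so $r_\tau(v)\le1/((v-u)F(u))$. It also tends to $F(v-)-F(u-)$ as $\tau\downarrow0$.

By Helly's selection theorem, $r_\tau$ converges along some sequence $\tau\downarrow0$ to a decreasing function $r$ on $(\ell,\infty)$. Bounded convergence in (2.6) gives $F(v-)-F(u-)=\int_u^vrF\,dt$. Thus $F$ is locally absolutely continuous on $(\ell,\infty)$ and $(\log F)'=r$ a.e. there. Since $F$ is right continuous at $\ell$ and vanishes to the left of $\ell$, it is log-concave. ∎

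## 3. Stochastic Schur Convexity and Bernoulli Allocation

In this section the $U_n$ are i.i.d., independent of the arrival and service times, with $P\{U_n=i\}=p_i$. We write $D_n(\mathbf p)$ and $T_n(\mathbf p)$ for the departure times and delays, and $\mathbf p\ge_m\mathbf p'$ if $\mathbf p$ majorizes $\mathbf p'$ (see Marshall and Olkin (1979)). The following notion is due to Liyanage and Shanthikumar (1993).

DEFINITION 3.1 A family $\{Z(\mathbf p)\}$ of random variables is *stochastically Schur convex in the usual stochastic order* if $\mathbf p\ge_m\mathbf p'$ implies $Z(\mathbf p)\ge_{st}Z(\mathbf p')$. We write $\{Z(\mathbf p)\}\in S\text{-}SchurCX(st)$.

We will need the inequality of Holley (1974). The form below, which allows zeros, follows from the four functions theorem (see Karlin and Rinott (1980)).

LEMMA 3.2 *Let $\nu$ and $\nu'$ be finitely supported probability mass functions on $\mathbb Z^d$ with $\nu(\mathbf x)\nu'(\mathbf y)\le\nu(\mathbf x\wedge\mathbf y)\nu'(\mathbf x\vee\mathbf y)$ for all $\mathbf x,\mathbf y$. Then $\sum f\nu\le\sum f\nu'$ for every increasing $f$.*

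It yields a second general property of path-MTP$_2$ functions.

LEMMA 3.3 *If $\phi$ is path-MTP$_2$, then*
$$\Psi(\theta)=\sum_{S\subset[n]}\theta^{|S|}(1-\theta)^{n-|S|}\phi(S)$$
*is log-concave on $[0,1]$.*

PROOF We may assume $n\ge1$ and $\phi\not\equiv0$. By continuity it suffices to consider $0<\theta<1$. Let $w(S)$ denote the term of $\Psi(\theta)$ indexed by $S$. Since $|S(N)|=N_n-N_0$, the function $w$ is path-MTP$_2$. Let $S$ be a random set with law proportional to $w$, and put $\xi_j=I\{j\in S\}$ and $Z=|S|$.

Fix $j$ with $0<E\xi_j<1$. For $(a,b)=(0,0),(0,1),(1,1)$, let $\nu_{ab}$ be the law proportional to $w(S(N))$ on the paths with $N_{j-1}=a$ and $N_j=b$. Write $E_{ab}$ for its expectation. The pairs $(\nu_{00},\nu_{01})$ and $(\nu_{01},\nu_{11})$ satisfy the hypothesis of Lemma 3.2, and $\nu_{11}$ is the translate of $\nu_{00}$ by one. Hence
$$E_{01}N_0\ge E_{00}N_0,\qquad E_{01}N_n\le E_{11}N_n=E_{00}N_n+1.$$
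Subtracting gives $E[Z\mid\xi_j=1]\le E[Z\mid\xi_j=0]+1$. Equivalently, $\mathrm{Cov}(\xi_j,Z)\le\mathrm{Var}\,\xi_j$, and this also holds when $\xi_j$ is constant. With $\mu=EZ/n$, summation over $j$ and Jensen's inequality give
$$\mathrm{Var}\,Z\le\sum_jE\xi_j(1-E\xi_j)\le n\mu(1-\mu).$$
On the other hand, differentiation gives
$$\theta^2(1-\theta)^2(\log\Psi)''(\theta)=\mathrm{Var}\,Z-n\mu(1-\theta)^2-n(1-\mu)\theta^2.$$
The right side equals $\mathrm{Var}\,Z-n\mu(1-\mu)-n(\mu-\theta)^2$, which is at most zero. ∎

THEOREM 3.4 *Suppose $F_1,\dots,F_K$ are log-concave and the arrival process is independent of the service times. Then for due dates as in Theorem 2.8, $P\{D_n(\mathbf p)\le t_n\text{ for all }n\mid A\}$ is Schur concave in $\mathbf p$. In particular $\{T_n(\mathbf p)\}\in S\text{-}SchurCX(st)$ for every $n$.*

PROOF As before, fix the arrival times and consider finitely many customers with increasing due dates. The probability is symmetric in $\mathbf p$. So it suffices to show that it decreases in $\theta=p_1/(p_1+p_2)\in[1/2,1]$ when $p_1+p_2>0$ and $p_3,\dots,p_m$ are held fixed.

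Condition on the sets of customers sent to lines $3,\dots,m$. Their joint law does not depend on $\theta$. Number the remaining customers $1,\dots,n$ in order of arrival. Up to a factor free of $\theta$, the conditional probability is the function $\Psi(\theta)$ of Lemma 3.3 with
$$\phi(S)=\Phi(S)\,\Phi([n]\setminus S).$$
The map $N\mapsto(j-N_j)_{0\le j\le n}$ takes $\mathcal L$ to itself, interchanges $\vee$ and $\wedge$, and replaces $S(N)$ by its complement. So by Theorem 2.7 both factors of $\phi$ are path-MTP$_2$, and hence so is $\phi$. Thus $\Psi$ is log-concave. Since $\Psi(\theta)=\Psi(1-\theta)$, it is decreasing on $[1/2,1]$. ∎

For single servers, Chang (1992) compared Bernoulli allocations through convex functions of the workloads. Koole (1996) showed that equal splitting minimizes the departure times pathwise when the servers are exponential. Theorem 3.4 needs neither a convex cost nor exponential service times, and it applies to networks.

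For single servers with Poisson arrivals, the assumption on the service times can be dropped in the stationary regime. Let $T(\mathbf p)$ denote the stationary delay.

THEOREM 3.5 *Let the lines be single servers, let the arrivals be Poisson with rate $\lambda$, and let the service time $B$ have any distribution with $0<EB<\infty$. Then $\{T(\mathbf p):\lambda p_iEB<1,\ i\in[m]\}\in S\text{-}SchurCX(st)$.*

PROOF Fix $x$ with $P\{B\le x\}>0$. For other $x$ we have $P\{T(\mathbf p)\le x\}=0$ for all $\mathbf p$. Let $V_u$ be the stationary workload of the M/G/1 queue with arrival rate $u<1/EB$, independent of $B$. Put
$$W(u)=P\{V_u\le x\},\qquad G(u)=P\{V_u+B\le x\}.$$
The $m$ workloads are independent and Poisson arrivals see time averages. So, with $u_i=\lambda p_i$,
$$\lambda P\{T(\mathbf p)\le x\}=\Lambda(\mathbf u):=\sum_iu_iG(u_i)\prod_{j\ne i}W(u_j).$$

Let $R_k$ be a sum of $k$ independent equilibrium residual service times. By the Pollaczek–Khinchine formula,
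$$P\{V_u>y\}=\sum_{k\ge1}(uEB)^kP\{R_{k-1}\le y<R_k\},\qquad y\ge0.$$
Thus $W$ and $G$ are smooth, decreasing and concave. This is the convexity property used by Liyanage and Shanthikumar (1993). It shows that $\alpha=-W'/W$ and $\beta=-G'/W$ are nonnegative and increasing.

We next show that $q=G/W$ is decreasing. Write $V_u=\sup_tX_t$, where $X_t+t$ is a compound Poisson process with rate $u$ and jumps distributed as $B$. For $0\le y\le x$, let $\tau$ be the first time at which $X_t\le y-x$. The process drifts to $-\infty$ and has no downward jumps, so $X_\tau=y-x$. The strong Markov property gives
$$P\{V_u\le y\}/P\{V_u\le x\}=P\{\sup\nolimits_{t\le\tau}X_t\le y\}.$$
Additional jumps raise the path and postpone $\tau$, so the right side decreases in $u$. Integrating over $y=x-B$ shows that $q$ is decreasing. Equivalently, $\beta-\alpha q=-q'\ge0$.

Now let $u_1\ge u_2$, and let a subscript $i$ denote evaluation at $u_i$. Then
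$$\frac{\partial_1\Lambda-\partial_2\Lambda}{\prod_jW_j}=(q_1-q_2)-u_1(\beta_1-\alpha_2q_1)+u_2(\beta_2-\alpha_1q_2)-(\alpha_1-\alpha_2)\sum_{i\ge3}u_iq_i.$$
The first and last terms are nonpositive. So is the sum of the middle two, because
$$\beta_1-\alpha_2q_1\ \ge\ \beta_2-\alpha_2q_2\ \ge\ \max\{0,\ \beta_2-\alpha_1q_2\}.$$
Hence the symmetric function $\Lambda$ is Schur concave. ∎

Liyanage and Shanthikumar (1993, Section 4.1) proved this for increasing convex functions of the delay. Theorem 3.5 gives it for all increasing functions, under the same assumptions.

## 4. Applications

In this section we first return to single servers and ask what remains of Theorem 2.8 for general service times. We then apply Section 2 to two systems in which each line is a network.

### 4.1 *Parallel Queues with General Service Times*

Theorem 3.5 and the limit theorems of Tsoukatos and Makowski (2006) suggest that round robin should at least minimize the stationary mean delay for every service time distribution. We show that this is false.

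Let the interarrival times be constant or i.i.d. exponential, and let the allocation be periodic. Number the customers backwards from a tagged customer $0$, whose position in the period is uniformly distributed. Let $\Gamma_j$ be the age of customer $j$ when customer $0$ arrives, so that $\Gamma_0=0$. The stationary delay is the largest workload,
$$T=\max_i\ \sup_{j\ge0}\Big(\sum_{l=0}^jB_lI\{U_l=i\}-\Gamma_j\Big).\tag{4.1}$$
By monotone convergence, $ET$ is the long run average of the mean delays in the initially empty system. Let $r(k)$ be the fraction of customers sent to the same server as the customer $k$ places earlier. Let $T^\infty=\sup_j(B_j-\Gamma_j)$, which does not depend on the allocation.

LEMMA 4.1 *Let $Y,Y'$ be i.i.d. with values in $(0,b]$. Suppose a service time is distributed as $Y$ with probability $\varepsilon$ and is zero otherwise. Put $c(v)=\sum_{i\ge0}E(v-\Gamma_i)^+$ and*
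$$\chi(x)=E\big[c((Y-x)^++Y')-c((Y-x)\vee Y')\big],\qquad\chi_k=E\chi(\Gamma_k).$$
*Then, as $\varepsilon\downarrow0$,*
$$ET=ET^\infty+\varepsilon^2\sum_{k\ge1}r(k)\chi_k+O(\varepsilon^3).$$

PROOF Call a customer large if its service time is positive. Let $M(x)$ be the number of customers of age at most $x$. The probability that at least $k$ large customers have age at most $kb$ is bounded by
$$\varepsilon^kE\,2^{M(kb)}\le(C\varepsilon)^k$$
for a constant $C$. Let $\nu$ be the largest $k\ge0$ for which this event occurs. For small $\varepsilon$ it is finite a.s.

If customers $0,\dots,j$ include $k>\nu$ large ones, then $\Gamma_j>kb$, and the $j$-th term in (4.1) is negative. Hence $0\le T^\infty\le T\le\nu b$. Also, neither $T$ nor $T^\infty$ changes if we delete the work of large customers other than the $\nu$ youngest.

For large customers $i<j$, let $\delta_{ij}$ be the value of $T-T^\infty$ when all other work is deleted. Then $0\le\delta_{ij}\le b$, and $\delta_{ij}=0$ unless $U_i=U_j$ and $\Gamma_j\le2b$. Let $\Delta$ be the sum of all the $\delta_{ij}$.

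If $\nu\le2$, then at most two large customers have age at most $2b$, and the older ones may be deleted. So $T-T^\infty=\Delta$. If $\nu=k\ge3$, then at most $k$ large customers have age at most $2b$, so both quantities lie in $[0,bk^2]$. Therefore
$$|E(T-T^\infty)-E\Delta|\le\sum_{k\ge3}bk^2(C\varepsilon)^k=O(\varepsilon^3).$$

Finally, suppose $U_i=U_j$, $B_j=Y$ and $B_i=Y'$, and put $x=\Gamma_j-\Gamma_i$. Then
$$\delta_{ij}=\big((Y-x)^++Y'-\Gamma_i\big)^+-\big(((Y-x)\vee Y')-\Gamma_i\big)^+.$$
Here $x$ is independent of $\Gamma_i$ and distributed as $\Gamma_{j-i}$. Summing over $i\ge0$ and $k=j-i\ge1$ gives $E\Delta=\varepsilon^2\sum_kr(k)\chi_k$. ∎

Let $U^\circ$ be the allocation that alternates between the rounds $(1,2,3,\dots,m)$ and $(2,1,3,\dots,m)$.

THEOREM 4.2 *In each of the following cases there is a three point service time distribution for which $ET(U^\circ)<ET(U^*)<\infty$:*

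*(i) $m=2$ and the interarrival times are constant;*

*(ii) $m$ is sufficiently large and the arrivals are Poisson.*

PROOF Under $U^*$, two customers share a server exactly when their distance is a multiple of $m$. Under $U^\circ$, for each odd $j$, the distance $jm$ is replaced by $jm-1$ for a fraction $1/m$ of the customers and by $jm+1$ for another fraction $1/m$. Lemma 4.1 therefore gives
$$ET(U^\circ)-ET(U^*)=\frac{\varepsilon^2}{m}J+O(\varepsilon^3),\qquad J=\sum_{j\text{ odd}}(\chi_{jm-1}-2\chi_{jm}+\chi_{jm+1}).$$
It suffices to find a two point law for $Y$ with $J<0$, and then take $\varepsilon$ small.

(i) Let the interarrival times equal $1$, so that $c(v)=v(v+1)/2$ for integers $v\ge0$. Let $P\{Y=1\}=2/3$ and $P\{Y=3\}=1/3$. Then
$$\chi_1=\tfrac29(c(3)-c(2))+\tfrac19(c(5)-c(3))=\tfrac{15}9,$$
$$\chi_2=\tfrac29(c(2)-c(1))+\tfrac19(c(4)-c(3))=\tfrac89,$$
and $\chi_k=0$ for $k\ge3$. So $J=-1/9$.

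(ii) Let the arrival rate be $m$, so that $c(v)=v+mv^2/2$. Let $Y$ equal $1/2$ or $3/2$ with equal probabilities. Then $\chi$ is continuous and piecewise quadratic, and it vanishes beyond $3/2$. Its second derivative on $(0,\infty)$ is a signed measure with three parts:

- a density that is at most $m$ on $(0,3/2)$;
- positive atoms at $1/2$ and $3/2$, of total mass at most $c'(3/2)=1+3m/2$;
- an atom at $1$ of mass $-c'(1/2)/4=-(1+m/2)/4$, coming from $(Y,Y')=(3/2,1/2)$.

Let $\Pi_z$ be a Poisson random variable with mean $z$. The density of $\Gamma_{k+1}$ is $\gamma_{k+1}(x)=mP\{\Pi_{mx}=k\}$. For $k\ge2$ we have $\gamma_{k+1}(0)=\gamma_{k+1}'(0)=0$ and
$$\gamma_{k+1}''=m^2(\gamma_{k-1}-2\gamma_k+\gamma_{k+1}).$$
Integrating by parts twice, we obtain
$$m^2J=\int\gamma(x)\,\chi''(dx),\qquad\gamma(x)=mP\{\Pi_{mx}\in\{m,3m,5m,\dots\}\}.$$
Now
$$\int_0^{3/2}\gamma(x)\,dx=\sum_{j\text{ odd}}P\{\Pi_{3m/2}>jm\}\le E\Pi_{3m/2}/m=3/2.$$
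Chebyshev's inequality gives $\gamma(1/2)\le2$ and $\gamma(3/2)\le6$. Thus
$$m^2J\le\frac{3m}2+6\Big(1+\frac{3m}2\Big)-\frac m8\,\gamma(1).$$
By Stirling's formula, $\gamma(1)\ge mP\{\Pi_m=m\}\sim\sqrt{m/(2\pi)}$. So $J<0$ for all large $m$. ∎

The zero service times are not essential. Add $\eta>0$ to every service time. For small $\varepsilon$ and $\eta$, (4.1) is dominated by the workload of one stable queue with bounded service times. The mean delays are therefore continuous as $\eta\downarrow0$, and the strict inequality persists. There is no conflict with the light traffic theorem of Tsoukatos and Makowski (2006), where the service time distribution is fixed and the arrival rate tends to zero.

Although round robin need not be optimal, its loss is bounded.

THEOREM 4.3 *Let the lines be single servers with any service time distribution. Then for every open loop $U$, every $n$, and every nonnegative increasing convex $g$,*
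$$Eg(T_n(U^*))\le\kappa_m\,Eg(T_n(U)),\qquad\kappa_m=\frac1{1-(1-1/m)^m}<\frac e{e-1}.$$

PROOF Condition on $U$ and on the arrival times $a_1,\dots,a_n$, and put $a_{n+1}=a_n$. Let $\Sigma(k)$, $k\in\mathbb Z$, be a two sided random walk whose steps are service times. The workload at time $a_n$ of a server that receives the customers in $S(N)$ is distributed as
$$V(N)=\Sigma(N_n)+\omega(N),\qquad\omega(N)=\max_{0\le j\le n}\{a_{j+1}-a_n-\Sigma(N_j)\}.$$
Since $\Sigma$ is increasing,
$$\omega(N\wedge N')=\omega(N)\vee\omega(N'),\qquad\omega(N\vee N')\le\omega(N)\wedge\omega(N').$$
Thus the meet and the join pair the two summands in opposite order. For increasing convex $\psi\ge0$ it follows that
$$\psi(V(N\wedge N'))+\psi(V(N\vee N'))\le\psi(V(N))+\psi(V(N')).$$
So $\exp\{-E\psi(V)\}$ is path-MTP$_2$. By Lemma 2.3, round robin minimizes $\sum_iE\psi(V_i)$, where $V_1,\dots,V_m$ are the workloads. This is a separable comparison of the kind obtained by Liu and Righter (1998).

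Put $\sigma(z)=\sum_iP\{g(V_i)>z\}$ and
$$I(U)=\int_0^\infty\min\{1,\sigma(z)\}\,dz=\min_{z\ge0}\Big\{z+\sum_iE(g(V_i)-z)^+\Big\}.$$
The second expression shows that $I(U^*)\le I(U)$. Since $T_n=\max_iV_i$ and the $V_i$ are independent,
$$\min\{1,\sigma(z)\}\ge P\{g(T_n)>z\}\ge1-(1-\sigma(z)/m)^m\ge\kappa_m^{-1}\min\{1,\sigma(z)\}.$$
These are standard bounds for a maximum (e.g. see Downey (1990)). Integrating them gives
$$Eg(T_n(U^*))\le I(U^*)\le I(U)\le\kappa_mEg(T_n(U)).\qquad∎$$

### 4.2 *Multipath Transmission*

Consider packets sent over $m$ identical disjoint paths. Each path is a series of links, possibly with finite buffers, window flow control and a final propagation delay. Suppose all the transmission and propagation times are independent and have log-concave distribution functions. Suppose also that finitely many packets arrive in any bounded interval.

The receiver wishes to play out packet $n$ at time $\tau_n+d$, for given times $\tau_n$. The smallest start-up delay $d$ that avoids any interruption in a stream of $M$ packets is $\max_{n\le M}(D_n-\tau_n)$. Taking $t_n=\tau_n+d$ for $n\le M$ in (2.5), we see that round robin stochastically minimizes it among open loop allocations. The choice $\tau_n=A_n$ gives the same conclusion for the largest delay $\max_{n\le M}T_n$.

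Next let $Q(s)$ be the number of packets in the system at time $s$, including those waiting to be resequenced. Then
$$\Big\{\sup_{s\le u}Q(s)\le k\Big\}=\{D_n\le A_{n+k}\text{ for all }n\text{ with }A_{n+k}\le u\}.$$
The due dates on the right are functions of the arrival times. So round robin also stochastically minimizes the peak occupancy up to any time $u$. By Theorem 3.4, under Bernoulli allocation the start-up delay, the largest delay and the peak occupancy all belong to $S\text{-}SchurCX(st)$.

### 4.3 *Parallel Assembly Lines*

Consider an order of $R$ parts, all available at time $0$, that is to be divided among $m$ independent assembly lines and shipped when complete. Each line is of the form (1.2) with log-concave distribution functions, but here the lines may differ. Let $X_i(r)$ be the time that line $i$ needs for $r$ parts. The shipping time is $Y(\mathbf r)=\max_iX_i(r_i)$, which gives an allocation problem of the type posed by Liyanage and Shanthikumar (1993).

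THEOREM 4.4 *For every $t\ge0$, the sequence $\phi_i(r)=P\{X_i(r)\le t\}$ is decreasing and log-concave in $r$.*

PROOF Monotonicity is clear from (1.2). Take $2r$ customers, all with arrival time $0$ and due date $t$. For line $i$ we then have $\Phi(S)=\phi_i(|S|)$. Theorem 2.7 and Lemma 2.3 with $m=2$ give $\phi_i(r-1)\phi_i(r+1)\le\phi_i(r)^2$. ∎

For a single server this is a result of Esary, Marshall and Proschan (1973) on sums of independent random variables. By Theorem 4.4,
$$\log P\{Y(\mathbf r)\le t\}=\sum_i\log\phi_i(r_i)$$
is separable and concave. The probability of shipping by time $t$ is therefore maximized by assigning the parts one at a time, each to a line with the largest ratio $\phi_i(r_i+1)/\phi_i(r_i)$, where $0/0=0$. If the lines are identical, then $\{Y(\mathbf r)\}\in S\text{-}SchurCX(st)$, and a most nearly equal division is optimal for every $t$.
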